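# On a Simpler Weak Regret Analysis for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit weak regret minimization in stochastic $K$-armed dueling bandits with a Condorcet winner. Saad, Carpentier, Kocák and Verzelen proved that their algorithm WR-TINF has weak regret $O(\sqrt{KH/\Delta_*})$ at every horizon, where $\Delta_*$ is the smallest gap to the winner and $H$ is the sum of the inverse gaps. We give a short, self-contained proof for the same algorithm, tuning and assumption. Its tools are a Lagrange multiplier and the AM–GM and Hölder inequalities. The main observation is that one scalar per round controls all the error terms. This also gives the sharper bound $O((K/\Delta_*)^{1/3}H^{2/3})$, which improves on the original by a factor of up to $K^{1/6}$.

## 1 Introduction

In a dueling bandit problem, a learner repeatedly compares two of $K$ arms and sees only which one wins. A Condorcet winner is an arm that beats each other arm with probability above one half. The weak regret [13] charges the learner only for comparisons that leave this arm out. A learner that has found the winner can keep testing it at no cost, so the weak regret can stay bounded as the horizon grows.

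The main theorem of Saad, Carpentier, Kocák and Verzelen [9, Theorem 4.2] gives such a bound for their algorithm WR-TINF, with the optimal worst-case dependence on $K$ and on the smallest gap. Its proof occupies three appendices and imports four lemmas from [8]. In this paper we derive a stronger form of the theorem from three short lemmas, all proved in full. No result from the bandit literature is assumed.

## 2 Problem setting

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $\frac12+\Delta_{i,j}$, where the matrix $(\Delta_{i,j})$ is unknown and skew-symmetric.

**Assumption 2.1 (Condorcet winner).** *Some arm $k^*$ satisfies $\Delta_{k^*,k}>0$ for all $k\ne k^*$.*

We write
$$
\Delta_k:=\Delta_{k^*,k},\qquad \Delta_*:=\min_{k\ne k^*}\Delta_k,\qquad H:=\sum_{k\ne k^*}\frac1{\Delta_k}.
$$
In round $t$ the learner plays a pair $(I_t,J_t)$ and observes $X_t\in\{0,1\}$, the indicator that $I_t$ wins. Given everything that precedes the duel, $X_t$ has mean $\frac12+\Delta_{I_t,J_t}$. The expected weak regret is
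$$
R_T^{(w)}:=\sum_{t=1}^T\mathbb E\big[\min\{\Delta_{I_t},\Delta_{J_t}\}\big].
$$
We denote the probability simplex on $[K]$ by $\mathcal S$, its vertices by $e_k$, and the expectation given the first $t-1$ rounds by $\mathbb E_{t-1}$.

## 3 Literature review and our contributions

### 3.1 Related work

Weak regret bounds independent of the horizon were obtained in [2, 7]. Under Assumption 2.1 alone, they are quadratic in $K$. For WR-TINF, [9] proved
$$
R_T^{(w)}\le c\,\sqrt{K/\Delta_*}\,\sqrt H \tag{1}
$$
with a numerical constant $c$, together with a matching lower bound for a class of instances with equal gaps $\Delta_k$. Wang and Ding [11] later obtained linear dependence on $K$ with another algorithm. Their guarantees depend on the smallest gap over all pairs, or require a known lower bound on $\Delta_*$, and do not give (1). We know of no proof of (1) other than the original.

WR-TINF builds on the reduction of duels to ordinary bandits [1, 10], on Tsallis-INF [14], and on its version for decoupled exploration and exploitation [8], whose analysis was refined in [5]. The proof in [9] first passes to the strong regret of an auxiliary learner, and then to a partially decoupled bandit game. There it bounds stability and penalty terms through conjugate potentials, using lemmas from [8]. The result is split into four sums, which are handled by optimizations over individual arms and two different time cutoffs.

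The closest simplification is that of Lee and Orabona [6], for ordinary bandits and Tsallis exponent $1/2$. They replace conjugates by a local-norm regret lemma and an estimate on an intermediate Taylor point. Their theorem gives logarithmic regret. It does not treat the mixed sampling rule of WR-TINF or the summation needed for a bound independent of $T$.

We reuse several known ideas. The identity in Lemma A.1 is the observation behind [10, Theorem 2]. Lemma B.1 uses the usual telescoping argument for follow-the-regularized-leader, and subtracts a common number from all loss estimates as in [14]. Its coordinatewise maximization appears for exponent $1/2$ in [3, Lemma 7], and a related estimate for general exponents is [4, Lemma 8]. Absorbing errors into the regret is the self-bounding technique of [12, 14]. Hölder's inequality is used for that purpose in [4].

### 3.2 Main contributions

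We address two questions.

(i) Does (1) have a short proof from first principles?

(ii) Is its dependence on the gaps the best that WR-TINF achieves?

For the first, we work directly with the distribution $p_t$ maintained by the algorithm. Let
$$
m_t:=1-p_{t,k^*},\qquad \rho_t:=\sum_k p_{t,k}\Delta_k,\qquad M_t:=(KH\,m_t\rho_t)^{1/3}. \tag{2}
$$
The weak regret of round $t$ is at most $\rho_t$ in conditional expectation. The analysis has three sources of error: the changing learning rate and the variance in each of the two sampling branches. We show that each is at most a constant times $K^{-1/6}M_t/\sqrt t$. Only one sum then remains. The inequality $m_t\le1$ controls its early terms, and $\Delta_*m_t\le\rho_t$ controls its late terms. This common bound and its summation are the new part of the argument.

The proof needs no auxiliary learner or game, no conjugate function, no intermediate point and no separate treatment of the error terms over time. It also answers the second question in the negative, since it lowers the exponent of $K/\Delta_*$ to $1/3$ and moves the difference to the smaller quantity $H$.

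## 4 Upper Bound

### 4.1 The algorithm WR-TINF

We recall Algorithm 1 of [9] with the parameters of their theorem, $\alpha=2/3$ and $\eta_t=2K^{-1/6}/\sqrt t$. Set
$$
\beta_t:=\tfrac32K^{1/6}\sqrt t\qquad(t\ge0),
$$
so that $\beta_t=3/\eta_t$ for $t\ge1$. On $\mathcal S$, their regularizer $-\frac1{\eta_t}\sum_k\frac{w_k^\alpha-\alpha w_k}{\alpha(1-\alpha)}$ equals $-\frac32\beta_t\sum_kw_k^{2/3}$ plus a constant.

**Algorithm 1 (WR-TINF [9]).** Start with $\hat L_0=0$. For $t=1,2,\dots$:

1. Compute
$$
p_t=\arg\min_{w\in\mathcal S}\Big\{\langle w,\hat L_{t-1}\rangle-\tfrac32\beta_t\sum_kw_k^{2/3}\Big\},\qquad Z_t=\sum_kp_{t,k}^{2/3},\qquad r_{t,k}=\frac{p_{t,k}^{2/3}}{Z_t}.
$$
2. Draw $I'_t,J'_t$ independently from $p_t$. Set $q_t=p_t$ if they differ, and $q_t=r_t$ otherwise.
3. Draw fresh independent arms $I_t\sim p_t$ and $J_t\sim q_t$. Play them and observe $X_t$.
4. Set $\hat\ell_t(k)=X_t\mathbf 1(J_t=k)/q_{t,k}$ for each $k$, and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

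The minimizer $p_t$ is unique by strict convexity. Its coordinates are positive because $x^{2/3}$ has infinite slope at $0$.

**Remark 4.1.** Step 4 charges an arm when it loses. This is the convention used to define the players' losses at the start of [9, Appendix A.2]. Equation (7) of [9] prints the two arguments of the duel in the opposite order, which read literally would charge an arm for winning.

### 4.2 The guarantee

**Theorem 4.2.** *Under Assumption 2.1, Algorithm 1 satisfies, for every $T\ge1$,*
$$
R_T^{(w)}\;\le\;c\Big(\frac K{\Delta_*}\Big)^{1/3}\Big(\sum_{k\ne k^*}\frac1{\Delta_{k^*,k}}\Big)^{2/3}\;\le\;c\,\sqrt{\frac K{\Delta_*}}\sqrt{\sum_{k\ne k^*}\frac1{\Delta_{k^*,k}}},
$$
*where $c$ is a numerical constant. One may take $c=6\cdot66^2$.*

The complete proof is in Sections A–C.

**Comparison with the original bound.** The rightmost expression is the bound of [9, Theorem 4.2]. Its ratio to the middle one is $(K/(\Delta_*H))^{1/6}$, which lies between $1$ and $K^{1/6}$. When all gaps $\Delta_k$ are equal, both bounds have order $K/\Delta_*$. When one gap is $1/K$ and the others are $1/4$, the original bound has order $K^{3/2}$ and the new one has order $K^{4/3}$.

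## 5 Conclusion and limitations

Bounding all the errors of WR-TINF by one quantity shortens its analysis and improves its dependence on the gaps. We have not optimized the numerical constant, and we do not claim that the new bound is optimal on every instance. The lower bound of [9] and its second algorithm, WR-EXP3-IX, are separate results that we neither use nor reprove.

## References

[1] N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

[2] B. Chen and P. I. Frazier. Dueling bandits with weak regret. *ICML*, 2017.

[3] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[4] S. Ito, T. Tsuchiya, and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024. arXiv:2403.00715.

[5] T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. arXiv:2302.13534, 2023.

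[6] W.-C. Lee and F. Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

[7] E. Peköz, S. M. Ross, and Z. Zhang. Dueling bandit problems. *Probability in the Engineering and Informational Sciences*, 36(2):264–275, 2022.

[8] C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

[9] E. M. Saad, A. Carpentier, T. Kocák, and N. Verzelen. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.

[10] A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

[11] P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

[12] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

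[13] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

[14] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.

## Appendix

The first $T$ rounds have finitely many possible histories, so all expectations below are finite. We use the notation (2), and drop the index $t$ when working within one round.

## A Preliminary result for Algorithm 1

**Lemma A.1.** *For every $t\ge1$,*
$$
\mathbb E_{t-1}\big[\min\{\Delta_{I_t},\Delta_{J_t}\}\big]\le\rho_t=\mathbb E_{t-1}\big[\langle p_t-e_{k^*},\hat\ell_t\rangle\big].
$$

*Proof.* In both sampling branches, $I_t$ has law $p$ and is independent of $J_t$. Bounding the minimum by $\Delta_{I_t}$ gives the inequality. Also, $\hat\ell_t(k)$ has mean $\frac12+\sum_ip_i\Delta_{i,k}$ in both branches. By skew-symmetry,
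$$
\mathbb E_{t-1}\big[\langle p-e_{k^*},\hat\ell_t\rangle\big]=\sum_{i,k}p_ip_k\Delta_{i,k}-\sum_ip_i\Delta_{i,k^*}=0+\rho. \qquad\square
$$

## B Analysis of the Tsallis update

Define
$$
W_t:=\sum_kp_{t,k}^{4/3}\Big(\frac{\mathbf 1(J_t=k)}{q_{t,k}}-1\Big)^2 .
$$

**Lemma B.1.** *On every sample path,*
$$
\sum_{t=1}^T\langle p_t-e_{k^*},\hat\ell_t\rangle\le\sum_{t=1}^T\frac{K^{-1/6}}{\sqrt t}\Big(\tfrac94K^{1/3}(Z_t-1)+5W_t\Big).
$$

*Proof.* Let
$$
F_t(w):=\tfrac32\beta_t\Big(\sum_kw_k^{2/3}-1\Big)-\langle w-e_{k^*},\hat L_t\rangle,\qquad V_t:=\max_{w\in\mathcal S}F_t(w).
$$
Then $V_0=0$ and $V_T\ge F_T(e_{k^*})=0$.

Fix $t\ge1$. The Lagrange condition for $p=p_t$ says that $\hat L_{t-1}(k)=\nu+\beta p_k^{-1/3}$ for some $\nu$ independent of $k$. Hence
$$
\hat L_t(k)=\nu+X_t+\beta p_k^{-1/3}(1+u_k),\qquad\text{where}\quad u_k:=\frac{X_t\,p_k^{1/3}}{\beta}\Big(\frac{\mathbf 1(J_t=k)}{q_k}-1\Big).
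$$
Note that $u_k\ge-1/\beta\ge-2/3$. Write any $w\in\mathcal S$ as $w_k=p_kz_k^3$ with $z_k\ge0$. Since $w$ and $p$ both have total mass one, the term $\nu+X_t$ cancels, and
$$
F_t(w)-F_t(p)=\frac\beta2\sum_kp_k^{2/3}\Big[3z_k^2-2(1+u_k)z_k^3-1+2u_k\Big].
$$
The AM–GM inequality for three numbers gives $3z_k^2\le2(1+u_k)z_k^3+(1+u_k)^{-2}$. The bracket is therefore at most
$$
\frac1{(1+u_k)^2}-1+2u_k=u_k^2\Big(\frac2{1+u_k}+\frac1{(1+u_k)^2}\Big)\le15u_k^2 .
$$
Thus $V_t\le F_t(p_t)+\frac{15}{2\beta_t}W_t$. Since $V_{t-1}\ge F_{t-1}(p_t)$, we obtain
$$
V_t-V_{t-1}\le-\langle p_t-e_{k^*},\hat\ell_t\rangle+\tfrac32(\beta_t-\beta_{t-1})(Z_t-1)+\frac{15}{2\beta_t}W_t .
$$
Sum over $t$ and substitute the value of $\beta_t$, using $Z_t\ge1$ and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. $\square$

The next lemma bounds both error terms by $M_t=(KHm_t\rho_t)^{1/3}$.

**Lemma B.2.** *For every $t\ge1$, we have $K^{1/3}(Z_t-1)\le M_t$ and $\mathbb E_{t-1}[W_t]\le6M_t$.*

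*Proof.* Hölder's inequality with exponents $(3,3,3)$ gives
$$
\begin{aligned}
S&:=\sum_{k\ne k^*}p_k^{2/3}=\sum_{k\ne k^*}\big(p_k\cdot p_k\Delta_k\cdot\Delta_k^{-1}\big)^{1/3}\le(m\rho H)^{1/3},\\
A&:=\sum_{k\ne k^*}p_k^{1/3}=\sum_{k\ne k^*}\big(1\cdot p_k\Delta_k\cdot\Delta_k^{-1}\big)^{1/3}\le(K\rho H)^{1/3}.
\end{aligned}
$$
Since $m\le S$ and $m\le m^{1/3}$, it follows that
$$
m\le K^{1/3}S\le M\qquad\text{and}\qquad mA\le M. \tag{3}
$$
The first claim follows from $Z-1\le S$.

Given the past and $q$, the mean of $W_t$ is $\sum_kp_k^{4/3}(1/q_k-1)$. There are two branches.

- If $I'_t\ne J'_t$, then $q=p$ and this mean is at most $\sum_kp_k^{1/3}\le1+A$. This branch has probability at most $2m$, because one of $I'_t,J'_t$ must differ from $k^*$.
- If $I'_t=J'_t$, then $q=r$ and the mean is at most $Z^2-p_{k^*}^{4/3}=(Z+p_{k^*}^{2/3})S\le2K^{1/3}S$. Here $Z\le K^{1/3}$ by concavity.

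By (3), $\mathbb E_{t-1}[W_t]\le2m+2mA+2K^{1/3}S\le6M$. $\square$

## C Proof of Theorem 4.2

Let $\mathcal R:=\sum_{t=1}^T\mathbb E[\rho_t]$. By Lemma A.1, $R_T^{(w)}\le\mathcal R$. Take expectations in Lemma B.1 and apply Lemmas A.1 and B.2. Since $\frac94+5\cdot6\le33$, we get
$$
2\mathcal R\le\sum_{t=1}^T\mathbb E[\varepsilon_t],\qquad\text{where}\quad\varepsilon_t:=\frac{66\,K^{-1/6}M_t}{\sqrt t}. \tag{4}
$$
Set $\tau:=66^2K^{1/3}H^{2/3}\Delta_*^{-4/3}$, so that
$$
\varepsilon_t^3=\Delta_*^2\,(\tau/t)^{3/2}\,m_t\,\rho_t .
$$

Suppose that $\varepsilon_t>\rho_t$. Dividing by $\varepsilon_t$ gives $\varepsilon_t^2\le\Delta_*^2(\tau/t)^{3/2}m_t$. We bound $m_t$ in two ways.

- From $m_t\le1$, we get $\varepsilon_t\le\Delta_*(\tau/t)^{3/4}$.
- From $\Delta_*m_t\le\rho_t<\varepsilon_t$, we get $\varepsilon_t\le\Delta_*(\tau/t)^{3/2}$.

So, whether or not $\varepsilon_t>\rho_t$,
$$
\varepsilon_t\le\rho_t+\Delta_*\min\big\{(\tau/t)^{3/4},(\tau/t)^{3/2}\big\}.
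$$
The minimum decreases in $t$, and its integral over $(0,\infty)$ is $4\tau+2\tau$. Therefore (4) gives $2\mathcal R\le\mathcal R+6\Delta_*\tau$, and
$$
R_T^{(w)}\le\mathcal R\le6\Delta_*\tau=6\cdot66^2\Big(\frac K{\Delta_*}\Big)^{1/3}H^{2/3}.
$$
This is the first inequality of the theorem. The second follows from $H\le K/\Delta_*$. $\square$
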